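# Inferring Generic Stochastic 0L-systems from a Single String

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive inference asks for an L-system given strings that it has produced, and is normally posed for a sequence of consecutive strings. Here it is shown that, for stochastic context-free L-systems without erasing productions, one long string is generically enough. Take any such system over at least two letters, and add *errors*: productions that leave a letter unchanged, change it into another letter, or double it. The error probabilities can be arbitrarily small, but they must be positive and avoid the zeros of one polynomial that depends on the system. An algorithm is given that reads only the $t$th derived string. Almost surely, for all large $t$, it returns exactly the productions of the system with errors, and their probabilities to within $n^{-c}$, where $n$ is the length of the string and $c>0$ depends on the system. It is not told $t$, the axiom, or the successor lengths, and for a fixed alphabet it runs in time $n(\log n)^{O(1)}$. In particular, for each $L\ge2$, almost every non-erasing stochastic context-free L-system with successors of length at most $L$ can be inferred from one string.

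## 1 Introduction

An L-system describes growth by replacing all letters of a string at once, step after step [1]. In a stochastic L-system, each occurrence of a letter draws its replacement at random, so that one model accounts for the variation between specimens. The inductive inference problem is to find the model from the strings.

For deterministic systems, Doucet [2] used the letter counts of consecutive strings to solve for the growth matrix. McQuillan, Bernard, and Prusinkiewicz [3] extended this arithmetic to subword counts, and gave polynomial time algorithms for fixed alphabets and context sizes. The problem is NP-complete when the alphabet is not fixed [4]. It was asked in [3] whether such approaches can work for stochastic systems. Since then, a heuristic has been developed that takes one or more sequences of strings [5], and finding the most likely system for a sequence has been formulated as an optimization problem [6]. Neither comes with a guarantee that the generating system is recovered. Letter counts alone do not suffice in general. Over one letter, even an infinite sequence of strings reveals no more than the mean, variance, and lattice of the successor length [7].

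All of these methods compare a string with the next one, and so require a specimen to be observed at consecutive steps of its development. Often only the mature specimen is available. Its string has no visible division into successors, the string that it came from is unknown, and so is the number of steps. What can be measured are subword frequencies. For primitive stochastic systems, also called random substitutions, these converge [8,9]. They have been studied for models with duplication and mutation [10], and such statistics have been used to fit models of DNA evolution [11,12]. In the deterministic case, the theorems of Cobham [13] and Durand [14] show that an aperiodic limit word determines the growth rate up to rational powers. We know of no earlier result showing that the frequencies determine the productions of a general stochastic system.

In this paper, we prove that they generically do, for context-free systems without erasing productions over at least two letters. Genericity is meant in the spirit of smoothed analysis [15]. An arbitrary system is given, and each letter is also allowed to stay, mutate, or double, with positive probabilities outside an algebraic hypersurface. The resulting system is then the only growing one that has its frequencies and has no longer successors (Proposition 2). This gives the main result, an almost linear time algorithm that infers the system from one sufficiently long string (Proposition 3). Some genericity assumption is unavoidable, as explained in Section 3. The result is asymptotic, and we do not bound the string length that is needed.

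The proof treats the frequencies as algebraic functions of the error probabilities, and continues them to values that are not probabilities. There they have infinitely many poles. The leading term at each of these poles is an explicit product of non-commutative power series, from which the productions can be recovered.

## 2 Preliminaries

Throughout, $V$ is an alphabet with $m\ge2$ letters, and $V^+$ is the set of non-empty words over $V$. Subwords are contiguous, $|w|_y$ is the number of occurrences of $y$ in $w$, and $\psi(w)$ is the row vector of letter counts of $w$.

Let $K$ be a field of characteristic zero. A *series* $F$ is a formal sum of words over $V$ with coefficients in $K$, and $[x]F$ is the coefficient of $x$. Series are multiplied by concatenating words. The *degree* of a word is its length, and a *polynomial* is a finite sum. A series is invertible exactly when its constant term is non-zero. The *commutative image* of $F$ is obtained by letting the letters commute. Replacing each word by its class under cyclic shifts gives a formal sum denoted by $\mathrm{cyc}(F)$. Note that $\mathrm{cyc}(FG)=\mathrm{cyc}(GF)$.

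A *table* $Q$ over $K$ assigns to each $a\in V$ a polynomial $Q_a$ with no constant term whose coefficients sum to 1. Its degree is the largest degree of any $Q_a$. Substituting $Q_a$ for each letter $a$ of a series $F$ gives $Q(F)$, and $Q^k$ is the $k$th iterate of this substitution. The identity table is $I=Q^0$. The *growth matrix* has entries $M(Q)_{ab}=\sum_x |x|_b\,[x]Q_a$.

A table is *stochastic* if its coefficients are non-negative reals. An *S0L-system* is a triple $G=(V,\omega,P)$, with an axiom $\omega\in V^+$ and a stochastic table $P$. Its *productions* are the pairs $a\to x$ with probability $[x]P_a>0$. Thus our systems are context-free and non-erasing. The *developmental sequence* starts with $w_0=\omega$, and $w_{t+1}$ is obtained by rewriting all letters of $w_t$ independently. The probability that $w$ derives $x$ in $k$ steps is $[x]P^k(w)$.

Given a stochastic table $R$ and a vector $e=(e_{ab},d_a)_{a,b\in V}$ of *error probabilities*, define the table $P=R[e]$ by

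$$P_a=\rho_aR_a+\sum_{b\in V}e_{ab}\,b+d_a\,aa,\qquad \rho_a=1-d_a-\sum_{b\in V}e_{ab}. \tag{1}$$

We call $e$ *admissible* if all $e_{ab}$, $d_a$, and $\rho_a$ are positive. Then $P$ is stochastic, of degree $L=\max(2,\deg R)$. Nothing else is assumed about $R$, which can for instance be deterministic.

## 3 Inferring L-Systems from One String

The problem studied is the following:

> **Single-string inference problem**: Given $V$ and one word $w_t$ of the developmental sequence of an unknown S0L-system, with $t$ unknown, determine the productions and approximate their probabilities.

No algorithm can do this for every system, since $P^2$ produces in $t$ steps what $P$ produces in $2t$ steps. Continuous ambiguity also occurs. If $F=\frac1m\sum_{b\in V}b$ and $P_a=pF+(1-p)F^2$ for all $a$, then the derived letters are independent and uniform whatever the value of $p$. We will see that such systems are exceptional.

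### 3.1 Subword Frequencies

For a word $x$, let $\mathrm{pre}(x)$, $\mathrm{suf}(x)$, and $\mathrm{sub}(x)$ be the sums of its non-empty prefixes, suffixes, and subwords, the last counted with multiplicity. Extend these maps linearly. For a table $Q$ and a function $\nu:V^+\to K$, define $(T_Q\nu)(y)$ as the coefficient of $y$ in

$$\sum_{a\in V}\nu(a)\,\mathrm{sub}(Q_a)+\sum_{a,b\in V,\ x\in V^*}\nu(axb)\,\mathrm{suf}(Q_a)\,Q(x)\,\mathrm{pre}(Q_b). \tag{2}$$

This involves $\nu$ only on words of length at most $|y|$. If $Q$ is stochastic and $\nu$ lists the subword counts of $w$, then $T_Q\nu$ lists the expected subword counts after one step. Indeed, the first sum counts occurrences inside one successor, and the second counts all others.

Let $P=R[e]$ with $e$ admissible. The matrix $M=M(P)$ is positive. Let $\lambda>1$ be its Perron eigenvalue, and $\pi$ the corresponding left eigenvector with sum 1. Convergence of frequencies is known [8,9], but we need a rate that is uniform in the subword.

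**Proposition 1.** *There are a function $\mu=\mu_P:V^+\to[0,1]$, with $\mu(a)=\pi_a$ and $T_P\mu=\lambda\mu$, and a constant $c>0$ such that the following holds for every axiom. Almost surely, for all large $t$ and all $y\in V^+$ with $|y|\le t$,*

$$\left|\frac{|w_t|_y}{|w_t|}-\mu(y)\right|\le|w_t|^{-c}.$$

*Proof.* Extend $\pi$ by zero to $V^+$, and put $\mu_s=\lambda^{-s}T_P^s\pi$. Since $T_P\pi\ge\lambda\pi$, the functions $\mu_s$ increase with $s$. The function $T_P^s\pi$ gives the expected subword counts after $s$ steps from a letter drawn from $\pi$, and the expected length of that word is $\lambda^s$. So the sum of $\mu_s$ over the words of length $r$ lies between $1-r\lambda^{-s}$ and 1. Hence the limit $\mu$ exists, satisfies $T_P\mu=\lambda\mu$, and $0\le\mu(y)-\mu_s(y)\le|y|\lambda^{-s}$.

Below, $c$ denotes positive constants that depend on $P$. Let $n_t=|w_t|$ and $d=\min_ad_a$. Given $w_t$, the ratio $n_{t+1}/n_t$ lies in $[1,L]$ and has mean at least $1+d$. So $1/n_{t+1}$ has conditional mean at most $(1-d/L)/n_t$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $n_t\ge2^{ct}$ for large $t$. Hoeffding's inequality then gives $\psi(w_{t+1})=\psi(w_t)M+O(n_t^{2/3})$ almost surely. A positive matrix strictly contracts Hilbert's projective metric [16], so $\psi(w_t)/n_t=\pi+O(2^{-ct})$.

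Put $s=\lfloor\theta t\rfloor$ and $n=n_{t-s}$, with $\theta>0$ small enough that eventually $L^s\le n^{1/8}$. Given $w_{t-s}$, the word $w_t$ is a concatenation of $n$ independent pieces of length at most $L^s$. The number of occurrences of $y$ inside pieces has conditional mean $n\lambda^s\mu_s(y)(1+O(2^{-ct}))$. It is within $n^{3/4}$ of this mean except with probability $2\exp(-2n^{1/4})$. For $n\ge 2^{ct}$, these probabilities are summable over all $t$ and all $|y|\le t$. At most $n|y|$ occurrences meet more than one piece. Therefore $|w_t|_y=n\lambda^s(\mu(y)+O(2^{-ct}))$, uniformly in $y$. Summing over letters gives $n_t=n\lambda^s(1+O(2^{-ct}))$. The claim follows because $n_t\le|\omega|L^t$. □

### 3.2 The Inference Algorithm

A stochastic table $Q$ *preserves* $\mu$ if $T_Q\mu=\lambda'\mu$ for some $\lambda'$. Necessarily $\lambda'=\sum_{a,b}\mu(a)M(Q)_{ab}\ge1$. Every power of $P$ preserves $\mu_P$. The following converse is proved in Section 4.

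**Proposition 2.** *Let $R$ be a stochastic table, $L=\max(2,\deg R)$, and $L'\ge1$. There is a non-zero polynomial $\Phi$ such that the following holds whenever $e$ is admissible, $\Phi(e)\ne0$, and $P=R[e]$. If a stochastic table $Q$ of degree at most $L'$ preserves $\mu_P$, then there is an integer $k\ge0$ with*

$$\mathrm{cyc}(Q(w))=\mathrm{cyc}(P^k(w))\quad\text{for all }w\in V^+.$$

*Furthermore, if $L'<2L$, then $Q=I$ or $Q=P$.*

The displayed identity says that one step of $Q$ and $k$ steps of $P$ have the same distribution on every circular word. In particular $M(Q)=M(P)^k$. Taking all $L'$ together gives a generic analogue of Cobham's theorem.

**Corollary 1.** *For every stochastic table $R$ and almost every admissible $e$, each stochastic table that preserves the frequencies of $R[e]$ acts on circular words as a power of $R[e]$, and its growth rate is an integer power of $\lambda$.*

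Algorithm 1 looks for a table of least degree that nearly preserves the observed frequencies $f$ and is not too close to $I$. It uses the quantities

$$\lambda_Q=\sum_{a,b}f(a)M(Q)_{ab},\qquad \mathrm{err}(Q)=\max_{1\le|y|\le r}\left|(T_Qf)(y)-\lambda_Qf(y)\right|.$$

**Algorithm 1** Infers a stochastic table from one word.

Input: Alphabet $V$ and a word $w$ of length $n$.

Output: A stochastic table, or $\emptyset$.

```
 1: r ← ⌊log log n⌋
 2: f(y) ← |w|_y / n for all words y with 1 ≤ |y| ≤ r
 3: for ℓ from 2 to r do
 4:     g ← m(m + m^2 + ... + m^ℓ), and h ← ⌊n^(1/g)⌋ − 1
 5:     C ← all stochastic tables Q of degree at most ℓ with coefficients that are
            multiples of 1/h and with λ_Q ≥ 1 + 1/log n   (C is empty if h < 1)
 6:     if some Q in C has err(Q) ≤ 2^(−√(log n)) then
 7:         choose Q in C with the least err(Q)
 8:         delete the productions with probability below 1/log n, and renormalize
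 9:         return Q
10:     end if
11: end for
12: return ∅
```

**Proposition 3 (main result).** *For a fixed alphabet with at least two letters, Algorithm 1 runs in time $n(\log n)^{O(1)}$. For every stochastic table $R$, there is a non-zero polynomial $\Phi$ with the following property. If $e$ is admissible and $\Phi(e)\ne0$, then there is $c>0$ such that, for every axiom $\omega$, almost every developmental sequence of $G=(V,\omega,R[e])$, and all large $t$, Algorithm 1 on input $w_t$ returns*

- *exactly the productions of $G$, and*
- *their probabilities, each with error at most $|w_t|^{-c}$.*

*Proof.* The frequencies are found by sliding a window over $w$. Each set $C$ has at most $(h+1)^g\le n$ members. Evaluating (2) up to degree $r$ takes $m^{O(r)}=(\log n)^{O(1)}$ operations on rationals with $(\log n)^{O(1)}$ bits. This gives the running time.

Take $\Phi$ from Proposition 2 with $L'=L$, and let $P=R[e]$. Let $\Theta$ be the compact set of stochastic tables of degree at most $L$. Preserving $\mu=\mu_P$ is a system of polynomial equations in $Q$, one for each word $y$, and its solutions in $\Theta$ are $I$ and $P$. By Hilbert's basis theorem, finitely many of the equations suffice. By the Łojasiewicz inequality [17, Corollary 2.6.7], the distance from $Q\in\Theta$ to $\{I,P\}$ is bounded by a constant times a positive power of the largest violation of these equations.

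For $|y|\le r$, the expression $(T_Qf)(y)-\lambda_Qf(y)$ is Lipschitz in $Q\in\Theta$ and in $f$, with constant $m^{O(r)}=(\log n)^{O(1)}$. So Proposition 1 gives $c_1,c_2>0$ such that almost surely, for large $t$,

$$\mathrm{dist}(Q,\{I,P\})=O\big((\mathrm{err}(Q)+n^{-c_1})^{c_2}\big)\quad\text{for all }Q\in\Theta. \tag{3}$$

A table that passes line 6 with $\ell\le L$ is thus within $o(1/\log n)$ of $I$ or $P$. The lower bound on $\lambda_Q$ excludes $I$. As $P$ has degree $L$, no table passes for $\ell<L$.

For $\ell=L$, the set $C$ contains a table within $O(n^{-1/g})$ of $P$, and its value of err is at most $n^{-c_3}$ for some $c_3>0$. So line 6 succeeds, and by (3) the table chosen in line 7 is within $n^{-c}$ of $P$ for some $c>0$. Line 8 then deletes exactly the productions that are not in $G$, and changes the other probabilities by $O(n^{-c})$. □

**Corollary 2.** *Let $m,L\ge2$. For Lebesgue-almost every stochastic table $P$ of degree at most $L$, the conclusion of Proposition 3 holds for $G=(V,\omega,P)$.*

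*Proof.* A table in which all successors of length 1 to $L$ have positive probability can be written uniquely as $R[e]$, with $e$ admissible and each $R_a$ supported outside $V\cup\{aa\}$. This change of coordinates is a diffeomorphism. The proof of Proposition 3 only needs $I$ and $P$ to be the sole members of $\Theta$ that preserve $\mu_P$. The set where this fails is a countable union of compact sets, and its section for each $R$ is null. Now apply Fubini's theorem. □

## 4 Uniqueness Using Subword Occurrence Arithmetic

This section proves Proposition 2. Like the arithmetic of [2,3], the argument starts from a matrix equation for occurrence counts. Here the entries are series, and the same counts appear on both sides.

### 4.1 A Matrix Equation

For a series $F$ and a letter $c$, let $c^{-1}F=\sum_x([cx]F)\,x$ and $Fc^{-1}=\sum_x([xc]F)\,x$. Describe a function $\mu:V^+\to K$ by the row vector $\pi$ of its values on letters, and the $m\times m$ matrix $N$ with $N_{ab}=\sum_x\mu(axb)\,x$. For a table $P$, define matrices of polynomials by

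$$Z_{ca}=c^{-1}\mathrm{suf}(P_a),\qquad A_{bc}=\mathrm{pre}(P_b)\,c^{-1},\qquad E_{bc}=\sum_a\pi_a\,b^{-1}\mathrm{sub}(P_a)\,c^{-1}.$$

With $M=M(P)$, formula (2) shows that $T_P\mu=\lambda\mu$ is equivalent to $\pi M=\lambda\pi$ together with

$$\lambda N=E+Z\,P(N)\,A. \tag{4}$$

Let $Z_0$ and $A_0$ be the constant terms of $Z$ and $A$, and let $\Lambda_{ab}=[b]P_a$ be the linear part of $P$. Denote the eigenvalues of $Z_0$, $A_0$, and $\Lambda$ by $\zeta_l$, $\eta_j$, and $\alpha_i$ respectively. In degree $s$, Equation 4 expresses $(\lambda-\Gamma_s)N_s$ linearly in terms of $\pi$ and $N_0,\dots,N_{s-1}$. Here $N_s$ is the part of $N$ of degree $s$, and $\Gamma_s$ substitutes the linear part of $P$ and then multiplies by $Z_0$ on the left and $A_0$ on the right. The eigenvalues of $\Gamma_s$, with multiplicity, are the products

$$\zeta_l\,\alpha_{i_1}\cdots\alpha_{i_s}\,\eta_j. \tag{5}$$

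From now on, the entries of $e$ are indeterminates, and $P=R[e]$ is a table over $\mathbb C(e)$. The algebraic form of Proposition 2 is the following.

**Proposition 4.** *Let $K$ be a finite extension of $\mathbb C(e)$ containing the eigenvalues of $M$, $Z_0$, $A_0$, and $\Lambda$. Suppose that $\mu:V^+\to K$ has $\pi\ne0$ and $T_P\mu=\lambda\mu$. Let $Q$ be a table over $K$ with $T_Q\mu=\lambda'\mu$ and $\lambda'\ne0$. Then there are an integer $k\ge0$ and an invertible series $U$ such that $Q(F)=U^{-1}P^k(F)U$ for every series $F$. Furthermore, if $k\le1$, then $Q=P^k$.*

The proof occupies Sections 4.2 to 4.4, where these data are fixed. Let $\mathcal X=\mathbb C^{m^2+m}$ be the space of values of $e$, and let $\mathcal Y$ be its normalization in $K$. This is a normal irreducible variety with function field $K$ and a finite map onto $\mathcal X$. All the eigenvalues above are regular functions on $\mathcal Y$.

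A *divisor* will mean an irreducible closed subvariety of $\mathcal Y$ of codimension one. We use two standard facts. A non-zero element of $K$ has zeros or poles on only finitely many divisors. An element with no pole on any divisor through a point is regular at that point. A series is *regular* on a divisor $D$ if none of its coefficients has a pole there, and an identity holds *on $D$* if it holds after restricting the coefficients to $D$.

### 4.2 Poles of the Frequencies

Let $\mathcal X_0\subset\mathcal X$ be the subspace where all $\rho_a$ vanish, so that only the errors act. On $\mathcal X_0$, the matrix $\Lambda=(e_{ab})$ is arbitrary and determines the $d_a$. Putting $S=\Lambda+\mathrm{diag}(d_a)$, we have $A_0=Z_0^{\mathsf T}=S$ and $M=2S-\Lambda$ there.

Order the letters as $a_1,\dots,a_m$, and call a point of $\mathcal X_0$ *triangular* if $\Lambda$ is upper triangular. At such a point $S_{mm}=1$. All other diagonal entries of $S$, and all diagonal entries of $\Lambda$, can be prescribed freely by adjusting the last column. In particular, each of $M$, $Z_0$, $A_0$, and $\Lambda$ has distinct eigenvalues in $K$.

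**Proposition 5.** *Let $\mathcal W$ be the variety of tuples $(e,\lambda,\eta,\alpha)$ with $e\in\mathcal X_0$, where $\lambda$, $\eta$, and $\alpha$ are roots of $\det(X-M)$, $\det(X-S)/(X-1)$, and $\det(X-\Lambda)$ respectively. Then $\mathcal W$ is irreducible.*

*Proof.* The three polynomials are monic, so every component of $\mathcal W$ maps onto $\mathcal X_0$. It suffices to show that the Galois group over $\mathbb C(\mathcal X_0)$ is transitive on triples of roots. The matrix $S$ is generic subject to having row sums 1. It induces a generic linear map on the quotient by the all-ones vector, so the second polynomial is irreducible.

Both $\Lambda$ and $M$ are generic matrices, since $\Lambda\mapsto M$ is an affine bijection. The characteristic polynomial of a generic matrix has the full symmetric group as its Galois group. The matrices with a repeated eigenvalue form an irreducible hypersurface, whose inertia group is generated by a transposition.

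There is a triangular point where $M$ has a repeated eigenvalue and $S$ does not. So the splitting field for $S$ is unramified along this hypersurface for $M$. The Galois group for $M$ over that field is then a normal subgroup containing a transposition, and is therefore the full symmetric group. There is also a triangular point where $\Lambda$ has a repeated eigenvalue while $S$ and $M$ do not. In the same way, the Galois group for $\Lambda$ over the splitting field for $S$ and $M$ is the full symmetric group. □

Choose an irreducible closed subvariety $\mathcal Y_0\subset\mathcal Y$ that maps onto $\mathcal X_0$. Fix an eigenvalue $\eta\in K$ of $A_0$ that is not identically 1 on $\mathcal Y_0$, and the eigenvalue $\zeta\in K$ of $Z_0$ that equals $\eta$ on $\mathcal Y_0$. For each $i$, the map $(e,\lambda,\eta,\alpha_i):\mathcal Y_0\to\mathcal W$ is finite, so it is surjective by Proposition 5.

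Consequently, above any triangular point with $S_{11}\ne1$, there is a point of $\mathcal Y$ at which

$$\alpha_i=\Lambda_{11},\qquad\eta=\zeta=S_{11},\qquad\lambda=2\eta-\alpha_i. \tag{6}$$

Put $\kappa=\lambda/(\zeta\eta)$. Since $\Lambda_{11}$ and $S_{11}$ vary freely, (6) shows that $\kappa$ and $\alpha_i$ are algebraically independent over $\mathbb C$.

**Proposition 6.** *For each $1\le i\le m$ and $r\ge1$, there is a divisor $D_{i,r}$ with the following properties.*

*(a) On $D_{i,r}$ we have $\lambda=\zeta\alpha_i^r\eta$, and no other product (5), for any $s$, equals $\lambda$.*

*(b) Let $\beta$ be a non-empty product of eigenvalues of $\Lambda$. On $D_{i,r}$ we have $\zeta_j\beta\ne\zeta$ and $\eta_j\beta\ne\eta$ for all $j$. If $\beta$ has at least two factors, then also $\beta\ne\alpha_j$ for all $j$.*

*(c) Some scalar multiple of $(\pi,N)$ is regular on $D_{i,r}$, and restricts to $(0,\overline N)$ with $\overline N\ne0$.*

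*Proof.* Choose a transcendental real $p\in(0,1)$, and let

$$q=\frac{1+\sqrt{1-p^{r+1}}}{p^r}.$$

Then $q>1$ and $2q-p=q^2p^r$. The conjugate of $q$ over $\mathbb Q(p)$ is a different positive real, so no positive power of $q$ lies in $\mathbb Q(p)$.

Take a triangular point with $\Lambda_{11}=p$ and $S_{11}=q$, and with the other free diagonal entries of $\Lambda$ and $S$ algebraically independent over $\mathbb Q(p)$. The $2m-1$ free diagonal entries are then multiplicatively independent. Let $z\in\mathcal Y$ be a point above it that satisfies (6). The equality and all the inequalities in (a) and (b) hold at $z$.

Let $\delta=\lambda-\zeta\alpha_i^r\eta$. This is non-zero in $K$, as is seen at the point constructed for $r+1$. At $z$, the eigenvalue $\lambda$ of $M$ is simple, with the first unit vector as right eigenvector. We can therefore scale $(\pi,N)$ so that $\pi$ is regular at $z$ and its first entry $\pi_1$ is non-zero there.

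For $s\ne r$, the operator $\lambda-\Gamma_s$ is invertible at $z$, and $\det(\lambda-\Gamma_r)$ is $\delta$ times a unit at $z$. By induction on the degree, $N_s$ is regular at $z$ for $s<r$, and all of $\delta N$ is regular at $z$.

Suppose that $N_r$ is also regular at $z$. Evaluate Equation 4 at $z$ up to degree $r$, replace $a_1$ by a variable $X$, and replace the other letters by zero. By triangularity, the $(1,1)$ entry $H(X)$ of $N$ satisfies

$$\lambda H(X)\equiv\pi_1d+(q+dX)^2H(pX+dX^2)\pmod{X^{r+1}},\qquad d=q-p>0.$$

Define power series $g(Y)=Y+\cdots$ and $h(Y)=1+\cdots$ by

$$g(pY)=p\,g(Y)-g(Y)^2,\qquad h(Y)=(1-g(Y)/q)^{-2}\,h(pY).$$

For $s\ge2$, the coefficients of $g$ satisfy $(p-p^s)g_s=\sum_{0<j<s}g_jg_{s-j}$, so they are all positive. For $s\ge1$, the number $(1-p^s)h_s$ is a combination of $h_0,\dots,h_{s-1}$ with positive weights, so the coefficients of $h$ are positive too. The series $J(Y)=h(Y)H(-g(Y)/d)$ satisfies

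$$\lambda J(Y)\equiv\pi_1d\,h(Y)+q^2J(pY)\pmod{Y^{r+1}}.$$

Since $\lambda=q^2p^r$, the coefficient of $Y^r$ gives $\pi_1d\,h_r=0$, a contradiction.

Hence $N_r$ has a pole on some divisor $D_{i,r}$ through $z$. As $\delta N$ is regular, $\delta$ vanishes on $D_{i,r}$, and the pole orders of the coefficients of $N$ are bounded. The inequalities in (a) and (b) hold on $D_{i,r}$ because they hold at $z$. Multiplying $(\pi,N)$ by a function that vanishes on $D_{i,r}$ to exactly the largest pole order gives (c). □

By (a), the divisors $D_{i,r}$ are distinct for different $r$. So an element of $K$ that vanishes on $D_{i,r}$ for all large $r$ is zero. Also, no product (5) equals $\lambda$ in $K$, so $\lambda$ and $\pi$ determine $N$ degree by degree.

### 4.3 Recovering the Table up to Conjugation

We now linearize $P$, following the classical method of Schröder and Koenigs for one variable [18]. There are series $\sigma_1,\dots,\sigma_m$ with no constant terms and linearly independent linear terms, and a column $u$ and a row $v$ of series, each with a non-zero vector of constant terms, such that

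$$P(\sigma_j)=\alpha_j\sigma_j,\qquad Z\,P(u)=\zeta u,\qquad P(v)\,A=\eta v.$$

To construct them, take eigenvectors as the lowest terms and solve for the higher terms in order. The linear systems to be solved are invertible by Proposition 6(b), both over $K$ and on every $D_{i,r}$. Only finitely many coefficients occur in the lowest terms. So, for large $r$, all these series are regular on $D_{i,r}$, and their lowest terms keep the stated properties there.

Every series can be written uniquely as a series in the non-commuting variables $\sigma_1,\dots,\sigma_m$. This change of variables and its inverse are also regular on $D_{i,r}$ for large $r$.

The following notation is used twice. Fix a variable $b$, and call a non-empty word a *core* if it neither begins nor ends with $b$. For a polynomial $F$ and a core $x$, let

$$F\langle x\rangle=\sum_{j,l\ge0}([b^jxb^l]F)\,X^jY^l,$$

where $X$ and $Y$ commute. These polynomials, with the coefficients of the powers of $b$, determine $F$.

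**Proposition 7.** *There are an invertible series $U$ and non-zero $\alpha_1',\dots,\alpha_m',\kappa'\in K$ such that $Q(\sigma_i)=\alpha_i'\,U^{-1}\sigma_iU$ for all $i$, and $\kappa'=(\alpha_i')^r$ on $D_{i,r}$ for all large $r$.*

*Proof.* For large $r$, the table $Q$ is regular on $D_{i,r}$, and $\lambda'$ has no zero or pole there. Let $Z'$ and $A'$ be the matrices of Section 4.1 for $Q$. The inhomogeneous term in Equation 4 is linear in $\pi$. So Proposition 6(c) gives, on $D_{i,r}$,

$$\lambda\overline N=Z\,P(\overline N)\,A,\qquad\lambda'\overline N=Z'\,Q(\overline N)\,A'.$$

The lowest term of a non-zero solution of the first equation lies in the kernel of some $\lambda-\Gamma_s$. By Proposition 6(a), the solutions thus form a space of dimension at most one. The product $u\sigma_i^rv$ is a non-zero solution, so it is proportional to $\overline N$ and satisfies the second equation:

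$$\lambda'\,u\,\sigma_i^r\,v=Z'Q(u)\;Q(\sigma_i)^r\;Q(v)A'.$$

Choose entries $u_b$ and $v_c$ with non-zero constant terms, and put

$$U=u_b^{-1}\,(Z'Q(u))_b,\qquad W=(Q(v)A')_c\,v_c^{-1}/\lambda'.$$

These series over $K$ depend on neither $i$ nor $r$, and $U\,Q(\sigma_i)^r\,W=\sigma_i^r$ on $D_{i,r}$ for large $r$. Comparing lowest degrees shows that $U$ and $W$ are invertible. With $\tau_i=UQ(\sigma_i)U^{-1}$ and $H=UW$, we get

$$\tau_i^{\,r}H=\sigma_i^r\quad\text{on }D_{i,r},\text{ for all large }r. \tag{7}$$

Expand in the variables $\sigma_1,\dots,\sigma_m$, and let $1/\kappa'$ be the constant term of $H$. The coefficient of $\sigma_j^r$ in (7), for $j\ne i$, shows that the coefficient of $\sigma_j$ in $\tau_i$ vanishes on infinitely many divisors. So the linear term of $\tau_i$ is $\alpha_i'\sigma_i$ for some $\alpha_i'\in K$. The coefficient of $\sigma_i^r$ gives $\kappa'=(\alpha_i')^r$ on $D_{i,r}$.

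Suppose that $H$ or some $\tau_i$ has a further term. Then we can write

$$\tau_i=\alpha_i'(\sigma_i+B_i+\cdots),\qquad\kappa'H=1+C+\cdots,$$

where $B_1,\dots,B_m$ are homogeneous of degree $s+1$, $C$ is homogeneous of degree $s\ge1$, and these are not all zero. The omitted terms have higher degree. The part of (7) of degree $r+s$ is

$$\sum_{j=0}^{r-1}\sigma_i^j\,B_i\,\sigma_i^{r-1-j}+\sigma_i^r\,C=0\quad\text{on }D_{i,r}. \tag{8}$$

For each core $x$ with respect to $\sigma_i$, this says that

$$(X^{r-1}+X^{r-2}Y+\dots+Y^{r-1})\,B_i\langle x\rangle+X^r\,C\langle x\rangle=0.$$

Thus $X^r$ divides $B_i\langle x\rangle$, which has degree at most $s$. For large $r$, it follows that $B_i\langle x\rangle=C\langle x\rangle=0$ on $D_{i,r}$, and hence over $K$.

So $C$ is a scalar multiple of $\sigma_i^s$ for every $i$. As $m\ge2$, this forces $C=0$. Also $B_i$ is a scalar multiple of $\sigma_i^{s+1}$, and now (8) gives $B_i=0$. This contradiction shows that $\tau_i=\alpha_i'\sigma_i$. □

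It remains to relate $\alpha_i'$ to $\alpha_i$. The next statement is in the spirit of results on common divisors of powers of functions [19], but it has a direct proof.

**Proposition 8.** *Let $\alpha,\kappa,\alpha',\kappa'\in K$ be non-zero, with $\alpha$ and $\kappa$ algebraically independent over $\mathbb C$. Suppose that, for infinitely many $r$, we have $\kappa=\alpha^r$ and $\kappa'=(\alpha')^r$ on a divisor $D_r$, and that these divisors are distinct. Then $(\alpha')^q=\alpha^p$ and $(\kappa')^q=\kappa^p$ for some integers $p$ and $q>0$.*

*Proof.* Consider the differential forms

$$\Omega(X)=\frac{d\kappa}{\kappa}-X\frac{d\alpha}{\alpha},\qquad\Omega'(X)=\frac{d\kappa'}{\kappa'}-X\frac{d\alpha'}{\alpha'}.$$

We may discard finitely many $D_r$ whenever needed. At a general point of $D_r$, both $\Omega(r)$ and $\Omega'(r)$ vanish on the tangent hyperplane of $D_r$. So $\Omega(r)\wedge\Omega'(r)=0$ along $D_r$.

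Suppose that $\Omega(X)\wedge\Omega'(X)$ is not identically zero. One of its coordinates is a non-zero polynomial in $K[X]$ that has the root $r$ on $D_r$. Pass to its splitting field and lift the divisors. Some root $\xi$ then equals $r$ on $D_r$ for infinitely many $r$, so $\xi$ is not constant. The form $d\xi\wedge\Omega(\xi)$ vanishes along infinitely many divisors, and hence identically.

It follows that $d\kappa/\kappa=c\,d\alpha/\alpha$ on the level set $\xi=c$, for all but finitely many $c\in\mathbb C$. Take $c$ irrational, and take residues on the smooth completion of a general curve in a component of this level set. At each point, the order of $\kappa$ is $c$ times the order of $\alpha$, so both orders are zero. Thus $\kappa$ and $\alpha$ are constant on each component. Then $d\kappa\wedge d\alpha$ vanishes along infinitely many divisors, contradicting algebraic independence.

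So $\Omega(X)\wedge\Omega'(X)=0$. Its coefficients of $X^2$ and of 1 give $d\alpha'/\alpha'=f\,d\alpha/\alpha$ and $d\kappa'/\kappa'=f_1\,d\kappa/\kappa$, with $f,f_1\in K$. The coefficient of $X$ gives $f=f_1$. Differentiating, $df\wedge d\alpha=df\wedge d\kappa=0$, so $f$ is constant. A residue on a curve where $\alpha$ is not constant shows that $f$ is a rational number $p/q$.

Therefore $(\alpha')^q=c_1\alpha^p$ and $(\kappa')^q=c_2\kappa^p$ for constants $c_1,c_2$. On $D_r$ we get $c_2=c_1^r$. This holds for several $r$, so both constants are roots of unity. They are removed by multiplying $p$ and $q$ by a common integer. □

*Proof of the first part of Proposition 4.* Apply Proposition 8 for each $i$. The ratio $p/q$ is determined by $\kappa$ and $\kappa'$, so one pair $p,q$ serves for all $i$. Let $\Delta$ be the substitution with $\Delta(\sigma_i)=\alpha_i'\sigma_i$. It commutes with $P$, and

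$$\Delta^q=P^p,\qquad Q(F)=U^{-1}\Delta(F)U.$$

In particular, $\Delta(a)$ and the polynomial $Q_a$ have the same commutative image.

Take a point of $\mathcal Y$ above a point of $\mathcal X_0$ where $P_a=f_a(a)$, with $f_a(X)=e_{aa}X+(1-e_{aa})X^2$ and the numbers $e_{aa}$ algebraically independent over $\mathbb Q$. The $\alpha_i$ take the values $e_{aa}$ there. The $\alpha_i'$ are regular and non-zero there, by normality. After scaling, the $\sigma_i$ are regular there too, and each becomes a series in a single letter. So $\Delta$ is regular at this point, where it sends each $a$ to a series $g_a(a)$. By the previous paragraph, $g_a$ is a polynomial.

Write $f=f_a$ and $g=g_a$. These commute under composition, and the $q$th iterate of $g$ is the $p$th iterate of $f$. Comparing degrees gives $p\ge0$ and $(\deg g)^q=2^p$. So $k=p/q$ is an integer, and $\deg g=2^k$.

At most one polynomial of each positive degree commutes with a given quadratic (see [20]). Indeed, two such polynomials $g$ and $\tilde g$ have the same leading coefficient, and

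$$(g-\tilde g)\circ f=(g-\tilde g)\cdot\big(e_{aa}+(1-e_{aa})(g+\tilde g)\big).$$

If $g\ne\tilde g$, this gives $\deg(g-\tilde g)=\deg g$, which is impossible. Hence $g$ is the $k$th iterate of $f$.

So $\alpha_i'/\alpha_i^k$ has the value 1 at the chosen point. It is a $q$th root of unity in $K$, so it equals 1. Thus $\Delta=P^k$. □

### 4.4 Removing the Conjugation

We now know that $\mathrm{cyc}(Q(w))=\mathrm{cyc}(P^k(w))$ for every word $w$.

**Proposition 9.** *Let $F$ and $G$ be polynomials without constant term over a field containing $\mathbb C$, with $\mathrm{cyc}(G^j)=\mathrm{cyc}(F^j)$ for all $j\ge1$. Then the coefficients of $G$ are integral over the $\mathbb C$-algebra generated by the coefficients of $F$. If $F$ is a letter, then $G=F$.*

*Proof.* Let $H\ne0$ be a homogeneous polynomial, and let $[x]H\ne0$. The coefficient of the class of $x^j$ in $\mathrm{cyc}(H^j)$ is $\sum([x']H)^j$, summed over the distinct cyclic shifts $x'$ of $x$. In characteristic zero, these power sums cannot all vanish. Taking the part of highest degree, we see that every non-zero polynomial $H$ has $\mathrm{cyc}(H^j)\ne0$ for some $j$.

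Suppose that a valuation ring contains $\mathbb C$ and the coefficients of $F$, but not all those of $G$. Divide $F$ and $G$ by a coefficient of $G$ of least valuation, and pass to the residue field. Then $F$ becomes zero and $G$ does not, contradicting the previous paragraph. The integral closure of a ring is the intersection of the valuation rings containing it, so the first claim follows.

If $F$ is a letter, the same observation, applied to the highest part of $G$, shows that $G$ has degree one. Then $\mathrm{cyc}(G)=\mathrm{cyc}(F)$ gives $G=F$. □

*Proof of the second part of Proposition 4.* If $k=0$, then Proposition 9 gives $Q=I$. Let $k=1$, fix letters $a\ne b$, and put $F=P_a$ and $G=Q_a$. Let $K_a$ be the field generated over $\mathbb C$ by the error probabilities of $a$. By Proposition 9, the coefficients of $G$ are algebraic over $K_a$.

Choose a valuation ring of $K$ that contains $K_a$ and the error probabilities of $b$, and in whose residue field $P_b$ becomes $b$. By Proposition 9, the coefficients of $Q_b$ lie in this ring, and $Q_b$ also becomes $b$. The residue map is injective on the elements algebraic over $K_a$. Using the word $ab^jab^l$, we obtain

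$$\mathrm{cyc}(Gb^jGb^l)=\mathrm{cyc}(Fb^jFb^l)\quad\text{for all }j,l.$$

Take cores with respect to $b$, and let both $j$ and $l-j$ exceed twice the degrees of $F$ and $G$. Consider the circular words in this identity that contain two runs of $b$ of length at least $j$. These runs have different lengths. So the circular word determines the two cores, their order, and the two run lengths. Hence, for all cores $x$ and $x'$,

$$G\langle x\rangle(X,Y)\;G\langle x'\rangle(Y,X)=F\langle x\rangle(X,Y)\;F\langle x'\rangle(Y,X).$$

As $F\langle a\rangle\ne0$, there is a rational function $\theta$ with $G\langle x\rangle=\theta\,F\langle x\rangle$ for all $x$, and $\theta(X,Y)\theta(Y,X)=1$. By (1),

$$F\langle a\rangle=e_{aa}+\rho_aR_a\langle a\rangle,\qquad F\langle aa\rangle=d_a+\rho_aR_a\langle aa\rangle.$$

The elements $e_{aa}$, $d_a$, and $\rho_a$ are algebraically independent. The first polynomial is monic of degree one in $e_{aa}$, while the second is non-zero and does not involve $e_{aa}$. By Gauss's lemma, they are coprime as polynomials in $X$ and $Y$.

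So $\theta$ is a polynomial, and therefore $\theta=\pm1$. Finally, $\mathrm{cyc}(G)=\mathrm{cyc}(F)$ shows that $F$ and $G$ have the same coefficient of $a$, so $\theta=1$, and the same coefficient of each power of $b$. Thus $G=F$. □

*Proof of Proposition 2.* For $k\ge1$, doubling $k-1$ times and then applying a longest production shows that $\deg P^k\ge2^{k-1}L$. The commutative image of $P^k$ has the same degree, since there is no cancellation for admissible $e$. So if $\deg Q\le L'$ in Proposition 4, then $k\le L'$, and $k\le1$ when $L'<2L$. With $k\le L'$, the conclusion of Proposition 2 is a Zariski closed condition on $(e,Q)$.

For $s\ge1$, consider the system

$$\sum_a\mu(a)=1,\quad\lambda'\ne0,\quad(T_P\mu)(y)=\lambda\mu(y),\quad(T_Q\mu)(y)=\lambda'\mu(y)\qquad(1\le|y|\le s). \tag{9}$$

Its unknowns are $\lambda$, $\lambda'$, the values $\mu(y)$, and a table $Q$ of degree at most $L'$.

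Over the algebraic closure of $\mathbb C(e)$, there are at most $m$ choices of $(\lambda,\pi)$. Each determines $\mu$ degree by degree, as noted after Proposition 6, with values in $\mathbb C(e,\lambda)$. By Hilbert's basis theorem, we can fix $s$ so large that, for each of these choices, (9) implies $T_Q\mu=\lambda'\mu$ on all words. By Proposition 4, every solution of (9) over the algebraic closure of $\mathbb C(e)$ then satisfies the conclusion.

The set of $e\in\mathcal X$ for which (9) has a complex solution violating the conclusion is constructible, by Chevalley's theorem. If it were Zariski dense, there would be such a solution over the algebraic closure of $\mathbb C(e)$. So it lies in the zero set of a non-zero polynomial $\Phi$. For admissible $e$, any stochastic table of degree at most $L'$ that preserves $\mu_P$ gives a solution of (9), and the proposition follows. □

## 5 Conclusions and Future Directions

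For non-erasing context-free stochastic L-systems over at least two letters, with generic positive error probabilities, the developmental history is not needed for inference. The subword counts of one long string determine the productions and their probabilities, and these can be found in almost linear time for a fixed alphabet. For this class, the question of [3] about stochastic systems has a positive answer, using less data than that question allows.

Several problems remain. The polynomial $\Phi$, the exponent $c$, and the required string length come from non-effective arguments, and explicit bounds are needed before the method can be judged in practice. The proof also uses errors on every letter. Does uniqueness persist when some letters, such as brackets, are never altered, or when every successor has length at least two? Finally, with erasing or context-sensitive productions, the frequency of a word can depend on the frequencies of longer words, so that the analogue of Equation 4 cannot be solved degree by degree. Can such systems also be inferred from a single string?
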